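\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\sing}{\mathrm{sing}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noise recovery for general stationary processes\\ from a finite record of high-frequency samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

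\begin{document}
\maketitle

\begin{abstract}
We study a centred, mean-square continuous process in $\R^d$ that is weakly stationary or has weakly stationary increments, observed at times $\Delta,2\Delta,\ldots$. We assume only that the covariance matrices of the samples are known and nonsingular. As $\Delta\downarrow0$, the partial sums of suitably standardised one-step prediction errors converge weakly in $L^2$ to the white-noise innovation of the continuous record. The mean square error at time $t$ tends to $\int_0^t(d-r(s))\,ds$, where $r$ is a nonincreasing integer-valued rank. For $d=1$ it follows that the noise is recovered up to time $t$ if and only if no shorter window determines the process linearly. For $d\ge2$ the errors are standardised through their discounted long-run effect, and we show that the usual standardisation can fail. We also identify the high-frequency limit of the coefficients of the innovations algorithm and, for $d=1$, obtain a limit formula for the partial autocorrelations.
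\end{abstract}

\noindent\emph{Keywords:} high-frequency data, noise recovery, innovations algorithm, continuous-time moving average, finite prediction, Krein string.

\section{Introduction}
Measurements taken at a high rate, as in turbulence or finance, are usually described by models in continuous time. The basic linear model is the continuous-time moving average (CMA)
\begin{equation}\label{cma}
Y_t=\int_{-\infty}^t g(t-u)\,dL_u,\qquad t\in\R,
\end{equation}
where $L$ is a L\'evy process or another process with stationary orthogonal increments. The tools applied to the data, such as the Durbin--Levinson and innovations algorithms (see \citealp{BD}), belong to discrete time. One would like to know whether their residuals and coefficients approach the corresponding continuous-time objects when the grid is refined.

For scalar invertible CARMA processes, whose spectral density is rational, the answer is positive. \citet{BFK} proved that the rescaled Wold coefficients of the sampled sequence converge to $g$. \citet{FF} proved that the partial sums of the standardised Wold innovations converge to $L$, and that invertibility is necessary for this. Their procedure involves no model orders, and they expected it to work for much more general kernels (their Remark~3.3(iv)). Both proofs use an explicit asymptotic factorisation of the sampled spectrum, and both concern prediction from an infinite past.

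In this paper we answer the question without any model and for a record of finite length. The process may be multivariate, and it may be stationary or have stationary increments. It need not have a spectral density or a representation \eqref{cma}. Apart from mean-square continuity we require only that the covariance matrices of the samples be nonsingular, so that the residuals can be standardised. As in \citet{FF}, the covariance function is taken as known.

Let $L^\Delta_t$ be the sum of the standardised residuals up to time $t$, each computed from the observations made since time $0$. We construct a process $W$ with orthogonal increments, which carries all the white noise that enters the continuous record, and prove that
\[
\lim_{\Delta\downarrow0}\E|L^\Delta_t-W_t|^2=\int_0^t(d-r(s))\,ds .
\]
Here $d$ is the dimension of $Y$ and $r(s)$ is the number of components of $W$ that are active at time $s$. Thus $r(s)$ residuals recover genuine noise, and the other $d-r(s)$ are produced by the sampling. For $d=1$ the limit is $(t-T_*)^+$, where $T_*$ is the infimum of the lengths of the windows that determine the whole process linearly.

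The finite-window innovations of a scalar stationary process are described in continuous time by the theory of \citet{Krein}; see \citet{DM} and, for rational spectra, \citet{Okabe}. The difficulty lies in the passage to the limit. The spaces spanned by the samples plainly converge. But the information contributed by a single observation might oscillate from one observation to the next, and then the standardised residuals would not converge. We show that stationarity excludes such oscillations. The same fact yields strong convergence of a discrete algorithm for Krein's inverse spectral problem, where \citet{PZ} obtained weak convergence of a related algorithm for certain classes of measures.

The paper is organised as follows. Section~\ref{sec:prel} introduces the discrete and the continuous innovations. Section~\ref{sec:noise} contains the recovery theorem, its consequences for scalar and CMA processes, and two examples. Section~\ref{sec:alg} treats the coefficients of the two prediction algorithms. The main proof and the auxiliary results are given in the appendix.

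\section{Preliminaries}\label{sec:prel}
\subsection{Stationary processes and processes with stationary increments}
We work throughout under the following assumption.

\begin{Assumption}\label{ass}
\begin{itemize}
\item[(i)] $Y=\{Y_t\}_{t\in\R}$ is a centred, mean-square continuous process in $\R^d$. Either $Y$ is weakly stationary, and we put $\iota=0$, or $Y_0=0$ and $Y$ has weakly stationary increments, and we put $\iota=1$.
\item[(ii)] $\Delta$ tends to zero through values for which the covariance matrix of $(Y_\Delta,\ldots,Y_{k\Delta})$ is nonsingular for every $k$.
\end{itemize}
\end{Assumption}

Every $\Delta$ is allowed in (ii) if the absolutely continuous part of the spectral measure has a nonsingular density on a set of positive measure. For $d=1$, all but countably many $\Delta$ are allowed as soon as the spectral measure has infinite support.

Let $H$ be the closed real span of the components of $Y$, with inner product $\ip{\xi}{\eta}=\E[\xi\eta]$. When complex parameters occur we complexify $H$ and extend $\ip{\cdot}{\cdot}$ bilinearly. Operators act on random vectors componentwise. For $t>0$ let $H_t$ be the closed span of the components of $Y_s$, $0\le s\le t$, and let $P_t$ be the orthogonal projection onto $H_t$. For $\xi\in H$ put
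\[
f_\xi(s):=\E[\xi Y_s],\qquad s\in\R .
\]
This function is continuous and grows at most linearly. Its restriction to $[0,t]$ determines $P_t\xi$, and conversely.

The formula $S_uY_t=Y_{t+u}-\iota Y_u$ defines a strongly continuous group of orthogonal operators on $H$, and
\begin{equation}\label{shift}
f_{S_{-u}\xi}(s)=f_\xi(s+u)-\iota f_\xi(u).
\end{equation}
Let $A$ be its skew-adjoint generator. For $z\in\C_\pm:=\{\pm\Re z>0\}$ put
$R_z:=(z+A)^{-1}=\int_0^{\pm\infty}e^{-zu}S_{-u}\,du$.
Then $\|R_z\|\le1/|\Re z|$ and $\ip{R_z\xi}{\eta}=-\ip{\xi}{R_{-z}\eta}$. Integrating \eqref{shift} gives
\begin{equation}\label{res}
f_{R_z\xi}(s)=e_z(s)\hat f_\xi(z)-\int_0^se^{z(s-u)}f_\xi(u)\,du,
\end{equation}
where $e_z(s):=e^{zs}-\iota$ and $\hat f_\xi(z):=\int_0^{\pm\infty}e^{-zu}f_\xi(u)\,du$.

\subsection{Innovations of the sampled process}
The sequence $U_k:=Y_{k\Delta}-\iota Y_{(k-1)\Delta}$ is weakly stationary. Let $H^\Delta_k$ be the span of the components of $U_1,\ldots,U_k$, or equivalently of $Y_\Delta,\ldots,Y_{k\Delta}$. Let $P^\Delta_k$ be the projection onto it, with $P^\Delta_0=0$. The one-step prediction error and its covariance matrix are
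\[
Z_k:=U_k-P^\Delta_{k-1}U_k=\Phi_k(B)U_k,\qquad \Sigma_k:=\E[Z_kZ_k^\top].
\]
Here $B$ is the backshift operator and $\Phi_k$ is a matrix polynomial of degree less than $k$ with $\Phi_k(0)=\Id$. Its determinant has no zero in the closed unit disc \citep{Whittle}. We may therefore define
\begin{equation}\label{Lbar}
F_k:=\Phi_k(e^{-\Delta}),\qquad \Omega_k:=F_k^{-1}\Sigma_k(F_k^{-1})^\top,\qquad
\bar L^\Delta_k:=\sqrt\Delta\;\Omega_k^{-1/2}F_k^{-1}Z_k,
\end{equation}
with the symmetric square root. The vectors $\bar L^\Delta_k$ are uncorrelated and have covariance matrix $\Delta\,\Id$.

\begin{rem}
If $d=1$, then $F_k>0$ and $\bar L^\Delta_k=\sqrt\Delta\,Z_k/\sqrt{\Sigma_k}$. This is the statistic of \citet{FF}, computed from the finite past. If $d\ge2$, standardised residuals are determined only up to an orthogonal matrix, and \eqref{Lbar} is one choice. The vector $F_k^{-1}Z_k$ is the revision, under the fitted autoregression, of the forecast of $\sum_{j\ge0}e^{-j\Delta}U_{k+j}$. Our choice is thus a discounted variant of the long-run identification of \citet{BQ}.
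\end{rem}

For $s>0$ we write $k(s):=\lceil s/\Delta\rceil$. The objects of our study are the partial sums and the regression coefficients
\begin{equation}\label{objects}
L^\Delta_t:=\sum_{k=1}^{\lfloor t/\Delta\rfloor}\bar L^\Delta_k,\qquad
\psi^\Delta_\xi(s):=\Delta^{-1}\,\E\big[\xi\bar L^\Delta_{k(s)}\big],\quad \xi\in H.
\end{equation}
Bessel's inequality gives $\int_0^\infty|\psi^\Delta_\xi|^2\le\|\xi\|^2$.

\subsection{Innovations of the continuous record}
Following \citet{Hida} and \citet{Cramer}, we regard the left-continuous family $\{P_t\}$ as a projection-valued measure $Q$ on $[0,\infty]$ with $Q([0,t))=P_t$. Put $m_\xi(\cdot):=\|Q(\cdot)\xi\|^2$. The vectors $\xi$ for which $m_\xi$ is absolutely continuous form a closed subspace $H^\ac$ that reduces $Q$. We write $\xi=\xi^\ac+\xi^\sing$ for the resulting orthogonal decomposition, and
\[
\rho_s(\xi,\eta):=\frac{d}{ds}\ip{P_s\xi}{\eta},\qquad \rho_s(\xi):=\rho_s(\xi,\xi).
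\]
On any subspace of countable algebraic dimension, $\rho_s$ is a nonnegative definite bilinear form for almost every $s$. Moreover $\int_I\rho_s(\xi)\,ds=\|Q(I)\xi^\ac\|^2$.

For $z\neq0$ define
\[
N_t(z):=\{\chi\in H_t:\ f_\chi=e_z\,c\text{ on }[0,t]\text{ for some vector }c\}.
\]
We call $c$ the \emph{coefficient} of $\chi$. It determines $\chi$, so that $\dim N_t(z)\le d$. For real $z$ we regard $N_t(z)$ as a real space. These are the deficiency spaces in Krein's approach to the continuation of covariance functions.

\begin{lem}\label{basic}
Let $t>0$, $w\in\R\setminus\{0\}$ and $\Re z\ne0$.
\begin{itemize}
\item[(i)] If $\zeta\perp H_t$, then $P_tR_z\zeta\in N_t(z)$, with coefficient $\hat f_\zeta(z)$.
\item[(ii)] The map $T_z\chi:=P_t(\chi+(w-z)R_z\chi)$ sends $N_t(w)$ into $N_t(z)$. It is injective if $z/w>0$. If $z/w\ge1$, then
\[
\ip{T_z\chi}{\chi}\ge\max\{(w/z)\|\chi\|^2,\ \|T_z\chi\|^2\}.
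\]
\item[(iii)] The numbers $r_\pm(t):=\dim N_t(\pm y)$ do not depend on $y>0$ and are nonincreasing in $t$. If $0<s<t$ and $r_\pm(s)=r_\pm(t)$, then $P_s$ maps $N_t(\pm y)$ bijectively onto $N_s(\pm y)$.
\item[(iv)] If $y>0$ and $\chi\in N_t(y)$, then $e^{-ys}\|P_s\chi\|$ is nondecreasing on $(0,t]$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is immediate from \eqref{res}. If $\chi\in N_t(w)$ has coefficient $c$, then \eqref{res} gives
$f_{T_z\chi}=e_z\{c+(w-z)(\iota c/z+\hat f_\chi(z))\}$ on $[0,t]$.
Since $T_z\chi=P_t(w+A)R_z\chi$, the spectral theorem provides a measure $\mu$ of mass $\|\chi\|^2$ such that, for real $z$,
\[
\ip{T_z\chi}{\chi}=\int\frac{wz+\omega^2}{z^2+\omega^2}\,\mu(d\omega),\qquad
\|T_z\chi\|^2\le\int\frac{w^2+\omega^2}{z^2+\omega^2}\,\mu(d\omega).
\]
This proves (ii). Part (iii) follows, because $P_s$ preserves coefficients and hence is injective on $N_t(\pm y)$. For (iv), Eq.~\eqref{shift} shows that $P_sS_{-u}P_{s+u}\chi=e^{yu}P_s\chi$ whenever $u>0$ and $s+u\le t$.
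\end{proof}

Let $V_s\subset\R^d$ be the space of coefficients of $N_s(1)$ and $\Pi_s$ the orthogonal projection onto $V_s$. The spaces $V_s$ decrease in $s$. Hence, after at most $d$ points have been removed, $(0,\infty)$ splits into intervals on which $V_s$ is constant. Let $X_s$ be the random vector for which $c^\top X_s$ is the element of $N_s(1)$ with coefficient $\Pi_sc$. Within each of these intervals we have $P_uX_s=X_u$ for $u<s$, so that $X$ has orthogonal increments there. By Lemma~\ref{basic}(iv), for almost every $s$,
\begin{equation}\label{M}
M(s):=\frac d{ds}\E[X_sX_s^\top]\ \ge\ 2\,\E[X_sX_s^\top].
\end{equation}
In particular $M(s)$ has range $V_s$. Its negative powers are understood to vanish on $V_s^\perp$.

\begin{defn}
The \emph{rank} of $Y$ at time $s$ is $r(s):=r_+(s)=\dim V_s$. The \emph{white-noise innovation} of $Y$ is
\[
W_t:=\int_0^tM(s)^{-1/2}\,dX^\ac_s,\qquad t\ge0,
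\]
where the integral is taken separately over the open intervals on which $V_s$ is constant.
\end{defn}

The components of $W_t$ lie in $H_t\cap H^\ac$, the increments of $W$ after time $s$ are orthogonal to $H_s$, and $\E[W_tW_t^\top]=\int_0^t\Pi_s\,ds$. If $Y$ is Gaussian and $r\equiv d$, then $W$ is a standard Brownian motion. For $\xi\in H$ we have
\begin{equation}\label{psi}
\E[\xi W_t]=\int_0^t\psi_\xi(s)\,ds,\qquad \psi_\xi(s):=M(s)^{-1/2}\rho_s(\xi,X_b),
\end{equation}
where $b>s$ is any time with $V_b=V_s$.

\section{Noise recovery}\label{sec:noise}
The first recovery methods were parametric. \citet{BDY} and \citet{BS} invert the state equation of a CARMA model whose orders are given. \citet{Sauri} gives conditions under which the noise can be recovered from a continuously observed moving average. The Wold representation of a sampled process is studied by \citet{Marcet} for moving averages and by \citet{Kevei} for multivariate CARMA processes. All of these works, like \citet{FF}, start from a process that is driven by a given noise. The statistic $L^\Delta$ needs no such structure, and neither does our main theorem, which is proved in the appendix.

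\begin{thm}\label{main}
Let Assumption~\ref{ass} hold. Then the following statements are true as $\Delta\downarrow0$.
\begin{itemize}
\item[(i)] For every $t>0$ we have $L^\Delta_t\to W_t$ weakly in $L^2$, and
\begin{equation}\label{error}
\E|L^\Delta_t-W_t|^2\longrightarrow\int_0^t(d-r(s))\,ds .
\end{equation}
In particular, $L^\Delta_t$ converges in $L^2$ if and only if $r=d$ on $(0,t)$.
\item[(ii)] Whatever the rank, $\sum_{k=1}^{\lfloor t/\Delta\rfloor}\Pi_{k\Delta}\bar L^\Delta_k\to W_t$ in $L^2$ for every $t>0$.
\item[(iii)] For every $\xi\in H$ we have $\xi^\ac=\int_0^\infty\psi_\xi^\top\,dW$ and $|\psi_\xi(s)|^2=\rho_s(\xi)$ almost everywhere. Moreover $\psi^\Delta_\xi\to\psi_\xi$ in measure on bounded intervals. If $\xi\in H^\ac$, the convergence holds in $L^2(0,\infty)$.
\end{itemize}
\end{thm}

\begin{rem}
\begin{itemize}
\item[(i)] No white noise is missed. Suppose that $W'_t\in H_t$ has variance $t$ and that the increments of $W'$ after each time $s$ are orthogonal to $H_s$. Then $W'_t\in H^\ac$, so $W'$ is an integral with respect to $W$. The singular part of $H$ does not contribute to the limit. For a CAR($p$) process it contains the initial state.
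\item[(ii)] Stationarity cannot be dropped. The convergence in (iii) forces $\rho_s$ to have rank at most $d$. \citet{Hitsuda} gives scalar processes $B_1(t)+F(t)B_2(t)$ that have both Brownian motions $B_1$ and $B_2$ as innovations.
\item[(iii)] The theorem gives no rate of convergence, and it does not address the error made in estimating the covariances.
\end{itemize}
\end{rem}

In the scalar case the rank has a simple meaning. Put
\[
T_*:=\inf\{t>0:\ H_t=H\}\in[0,\infty].
\]
We have $T_*=\infty$, for instance, whenever $Y$ is not linearly determined by its infinite past.

\begin{cor}\label{scalar}
Let $d=1$ and let Assumption~\ref{ass} hold. Then $\E|L^\Delta_t-W_t|^2\to(t-T_*)^+$ for every $t>0$. The sums $\sqrt\Delta\sum_{k\le t/\Delta}Z_k/\sqrt{\Sigma_k}$ converge in $L^2$ if and only if $t\le T_*$.
\end{cor}

\begin{proof}
Let $t<T_*$ and choose $0\ne\zeta\perp H_t$. The reflection $Y_s\mapsto Y_{t-s}-\iota Y_t$ extends to an orthogonal map of $H$, because $d=1$. Hence there is $\zeta'\perp H_t$ with $f_{\zeta'}(s)=f_\zeta(t-s)$. On each half-line, at least one of $f_\zeta$ and $f_{\zeta'}$ does not vanish identically. The uniqueness of Laplace transforms and Lemma~\ref{basic}(i) give $r_+(t)=r_-(t)=1$.

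If $T_*<s<t$ and $\chi\in N_t(1)$, then $\|\chi\|=\|P_s\chi\|\le e^{s-t}\|\chi\|$ by Lemma~\ref{basic}(iv). Thus $r(t)=0$ for $t>T_*$, and Theorem~\ref{main}(i) applies.
\end{proof}

We now return to the model \eqref{cma}. Let $g$ be a square-integrable $d\times d$ kernel on $(0,\infty)$ and put $\hat g(y):=\int_0^\infty e^{-yu}g(u)\,du$. Let $L$ be centred, with orthogonal increments of covariance $\Id\,du$. We call $Y$ \emph{invertible} if the components of $\{Y_s\}_{s\le t}$ and those of $\{L_v-L_u\}_{u<v\le t}$ have the same closed span for every $t$. The next result is the finite-record counterpart of Theorem~3.2 of \citet{FF}.

\begin{cor}\label{cor:cma}
Let $Y$ be such a CMA process, with $\det\hat g\not\equiv0$ on $(0,\infty)$. Then $r\equiv d$, so that $L^\Delta_t\to W_t$ in $L^2$ for all $t$, whether or not $Y$ is invertible. There is an orthogonal matrix $O$ with
\begin{equation}\label{burn}
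\lim_{T\to\infty}\lim_{\Delta\downarrow0}\E\big|L^\Delta_{T+t}-L^\Delta_T-O(L_{T+t}-L_T)\big|^2=0\quad\text{for all }t>0
\end{equation}
if and only if $Y$ is invertible. In that case $O=(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma:=\hat g(1)$.
\end{cor}

\begin{proof}
The spectral density is nonsingular almost everywhere, so Assumption~\ref{ass} holds. For $y>0$ and $v\in\R^d$, the projection of $\int_{-\infty}^te^{yu}v^\top dL_u$ onto $H_t$ lies in $N_t(y)$ and has coefficient $\hat g(y)v$. Hence $r\equiv d$.

Let $Y$ be invertible. If $\Gamma v=0$, then $\int_{-\infty}^0e^uv^\top dL_u$ is orthogonal to $Y_s$ for all $s\le0$, and so $v=0$. Replacing $(g,L)$ by $(gO^\top,OL)$, we may assume that $\Gamma$ is symmetric and positive definite. Put $\tilde X_s:=\Gamma^{-1}\int_{-\infty}^se^u\,dL_u$. Then $X_s=P_s\tilde X_s$. By stationarity and invertibility, $e^{-s}(X_s-\tilde X_s)\to0$ in $L^2$ as $s\to\infty$. Integration by parts shows that $D_T:=\Gamma\int_T^{T+t}e^{-s}\,dX_s$ satisfies $D_T-(L_{T+t}-L_T)\to0$ in $L^2$. Also $2e^{-2s}\E[X_sX_s^\top]\to\Gamma^{-2}$. By \eqref{M} and the monotonicity of the matrix square root,
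\[
\E[D_T^\top(W_{T+t}-W_T)]=\int_T^{T+t}e^{-s}\tr\big(\Gamma M(s)^{1/2}\big)\,ds\ \ge\ td-o(1).
\]
Both $W_{T+t}-W_T$ and $L_{T+t}-L_T$ have total variance $td$, and \eqref{burn} follows.

Conversely, the distance of the components of $L_{T+t}-L_T$ from the span of $\{Y_s\}_{s\le T+t}$ does not depend on $T$. If \eqref{burn} holds, this distance is zero.
\end{proof}

The following examples show that spurious residuals do occur and that the choice made in \eqref{Lbar} matters.

\begin{example}[Two outputs and one noise]
Let $Y^i_t=\int_{-\infty}^te^{-\lambda_i(t-u)}dL_u$, $i=1,2$, with $0<\lambda_1<\lambda_2$ and a scalar noise $L$ of unit variance. The sampled process is a vector autoregression with nonsingular error covariance. The components of every $f_\xi$ satisfy $f_1'+\lambda_1f_1=f_2'+\lambda_2f_2$. Hence $V_s$ is spanned by the unit vector $v$ in the direction of $((1+\lambda_1)^{-1},(1+\lambda_2)^{-1})^\top$, the coefficient of $P_s\int_{-\infty}^se^u\,dL_u$. The increments of $L$ on $[0,s]$ lie in $H_s$, so $W_t=v(L_t-L_0)$. Therefore $v^\top L^\Delta_t\to L_t-L_0$ in $L^2$. The orthogonal component of $L^\Delta_t$ has asymptotic variance $t$ and converges weakly to zero.
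\end{example}

\begin{example}[Failure of the usual standardisation]
Identify $\R^2$ with $\C$. Let $Y$ be a stationary complex Gaussian process with $\E[Y_sY_t]=0$ and spectral density $(1+\mathbf 1_{\{\omega>0\}})/(1+\omega^2)$. By the Paley--Wiener theorem it is a CMA process, and Corollary~\ref{cor:cma} gives $L^\Delta_t\to W_t$ in $L^2$. Here $\Phi_k$ is a complex polynomial and $\Sigma_k$ is a multiple of the identity. Standardising by the symmetric or the Cholesky root of $\Sigma_k$ gives
\[
\sqrt\Delta\,\Sigma_k^{-1/2}Z_k=(F_k/|F_k|)\,\bar L^\Delta_k .
\]
We show that the partial sums of these residuals do not converge for all $t$. The constants $C$ below do not depend on $k$ or on $\Delta\le1$.

On $(0,2\pi)$, the spectral density of $\{U_k\}$ is proportional to $w_\Delta(\vartheta)/|1-e^{-\Delta+i\vartheta}|^2$, where
\[
w_\Delta(\vartheta)=1+\frac{p(\vartheta)}{p(\vartheta)+p(2\pi-\vartheta)},\qquad p(\vartheta)=\sum_{j\ge0}\frac1{\Delta^2+(\vartheta+2\pi j)^2}.
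\]
The function $w_\Delta$ is decreasing with values in $[1,2]$. Writing $\log w_\Delta=\sum_j\ell_je^{-ij\vartheta}$, we thus have $|\ell_j|\le C/|j|$. The prediction error filter for the infinite past is $\Phi_\infty(z)=(1-e^{-\Delta}z)\Psi(z)$, where $\Psi(z)=\exp(-\sum_{j\ge1}\ell_jz^j)=\sum_{j\ge0}\Psi_jz^j$ and $\frac12\le|\Psi|^2\le2$. The exponential is Lipschitz on left half-planes, so
\[
\sum_j|\Psi_j|^2|e^{ijh}-1|^2\le C\sum_{j\ge1}|\ell_j|^2|e^{ijh}-1|^2\le Ch,\qquad h>0 .
\]
Averaging over $h\in(0,2/k)$ gives $\sum_{j\ge k}|\Psi_j|^2\le C/k$. Now $\Phi_k$ minimises the Hardy space norm $\|\Phi/\Phi_\infty-1\|_2$ among polynomials of degree less than $k$ with $\Phi(0)=1$. Truncating $\Psi$ shows that the squared minimum is at most $C/k$. Evaluation at $e^{-\Delta}$ then gives $|F_k/\Phi_\infty(e^{-\Delta})-1|^2\le C/(k\Delta)$. So there is $T$ such that $|F_k/|F_k|-e^{i\theta(\Delta)}|\le\frac12$ for $k\Delta>T$, where
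\[
\theta(\Delta):=\arg\Phi_\infty(e^{-\Delta})=-\frac1{2\pi}\int_0^\pi\frac{e^{-\Delta}\sin\vartheta}{|1-e^{-\Delta+i\vartheta}|^2}\log\frac{w_\Delta(\vartheta)}{w_\Delta(2\pi-\vartheta)}\,d\vartheta .
\]
The integrand is nonnegative, and its limit as $\Delta\downarrow0$ behaves like $\vartheta^{-1}\log2$ near zero. By Fatou's lemma the continuous function $\theta$ tends to $-\infty$. Hence $e^{i\theta(\Delta)}$ equals $1$ along one null sequence and $-1$ along another. Put $D:=W_{T+1}-W_T$. The sum of $\sqrt\Delta\,\Sigma_k^{-1/2}Z_k$ over $T<k\Delta\le T+1$ is within $\frac12\|D\|+o(1)$ of $D$ along the first sequence and of $-D$ along the second. It has no limit in $L^2$.
\end{example}

\section{High-frequency behaviour of the prediction algorithms}\label{sec:alg}
The innovations algorithm expresses each observation through the residuals,
\[
Y_{n\Delta}=\sum_{k=1}^n g^\Delta_{n,k}\,\bar L^\Delta_k .
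\]
For $d=1$ the matrix $(\sqrt\Delta\,g^\Delta_{n,k})$ is the Cholesky factor of the covariance matrix of the samples. In continuous time, Theorem~\ref{main}(iii) gives
\[
Y_t=Y_t^\sing+\int_0^tg(t,s)\,dW_s,
\]
where the $i$th row of $g(t,s)$ is $\psi_{Y^i_t}(s)^\top$. We put $g^\Delta_{n,k}=0$ for $k>n$.

\begin{cor}\label{kernel}
Let Assumption~\ref{ass} hold and let $t>0$. Then $g^\Delta_{\lfloor t/\Delta\rfloor,k(\cdot)}\to g(t,\cdot)$ in measure on $(0,t)$. If $Y^\sing_t=0$, the convergence holds in $L^2(0,t)$.
\end{cor}

\begin{proof}
The map $\xi\mapsto\psi^\Delta_\xi$ is a contraction into $L^2(0,\infty)$, and $Y_{\lfloor t/\Delta\rfloor\Delta}\to Y_t$. Apply Theorem~\ref{main}(iii) to the components of $Y_t$.
\end{proof}

For $d=1$, the Durbin--Levinson algorithm returns the partial autocorrelations $\alpha^\Delta_1,\alpha^\Delta_2,\ldots$ of $\{U_k\}$. To describe their limit, put
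\[
K(t):=\sup\Big\{\Big(\sum_lv_ls_l^\iota\Big)^2:\ s_l\in[0,t],\ \Big\|\sum_lv_lY_{s_l}\Big\|\le1\Big\},
\]
where the sums are finite and $s^0=1$. Thus $1/K(t)$ is the variance of the best linear unbiased estimator of an added constant ($\iota=0$) or drift ($\iota=1$), based on the window $[0,t]$. For $t<T_*$ we have $K(t)<\infty$ by Lemma~\ref{zero}. Hence there is a unique $\Theta_t\in H_t$ with $f_{\Theta_t}(s)=s^\iota$ on $[0,t]$. It satisfies $\|\Theta_t\|^2=K(t)$ and $P_s\Theta_t=\Theta_s$ for $s<t$.

\begin{cor}\label{pacf}
Let $d=1$ and let Assumption~\ref{ass} hold. For every $t<T_*$,
\begin{equation}\label{product}
\frac{\Delta^{2\iota-1}}{\E U_1^2}\prod_{j=1}^{k(s)-1}\frac{1-\alpha^\Delta_j}{1+\alpha^\Delta_j}\longrightarrow K'(s)\qquad\text{in measure on }(0,t).
\end{equation}
If $K(t)=\int_0^tK'(s)\,ds$ for all $t<T_*$, then \eqref{product} holds in $L^1(0,t)$ and $\Theta_t=\int_0^t\sqrt{K'(s)}\,dW_s$ for all $t<T_*$.
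\end{cor}

\begin{proof}
Take $t<b<T_*$ and $\xi=\Theta_b$. For $j\Delta\le b$ we have $\E[\xi U_j]=\Delta^\iota$. Thus, for $s<t$, $k=k(s)$ and small $\Delta$,
\[
\psi^\Delta_\xi(s)=\Delta^{\iota-1/2}\,\Phi_k(1)/\sqrt{\Sigma_k}.
\]
The Durbin--Levinson recursion gives $\Phi_k(1)=\prod_{j<k}(1-\alpha^\Delta_j)$ and $\Sigma_k=\E U_1^2\prod_{j<k}(1-(\alpha^\Delta_j)^2)$. So $\psi^\Delta_\xi(s)$ is the positive square root of the left-hand side of \eqref{product}. Also $\rho_s(\xi)=K'(s)$ for almost every $s<b$, and the additional hypothesis gives $\xi\in H^\ac$. All claims now follow from Theorem~\ref{main}(iii).
\end{proof}

\begin{rem}
Every even measure $\mu$ with $\int(1+\omega^2)^{-1}\mu(d\omega)<\infty$ is the spectral measure of a process with stationary increments. For a diagonal canonical system with determinant one and spectral measure $\mu$, the function $K'$ is, up to scaling, the first entry of the Hamiltonian; see Eq.~(2) of \citet{PZ}. Those authors approximate it by an expression of the type \eqref{product}, computed for the measure obtained by restricting $\mu$ to a long interval and repeating it periodically. They prove weak-$*$ convergence for Paley--Wiener measures and some further classes, and they ask about stronger modes of convergence. Corollary~\ref{pacf} concerns the different periodisation that sampling produces. For that scheme, convergence in measure needs no regularity of $\mu$, and convergence in $L^1$ needs only the absolute continuity of $K$, with $K(0+)=0$.
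\end{rem}

\begin{example}[Fractional processes]
Let $Y$ have the covariance of fractional Brownian motion with Hurst index $\tau\in(0,1)$. Then $\Theta$ is the fundamental martingale of \citet{NVV}, and $K(t)$ is a multiple of $t^{2-2\tau}$. By Corollary~\ref{pacf}, $W=\int(K')^{-1/2}d\Theta$. This is the noise in the Molchan--Golosov representation of $Y$ given in that paper, and $Y^\sing_t=0$ for $t>0$. Hence $L^\Delta$ converges to that noise, and the rescaled rows of the Cholesky factor converge in $L^2$ to the Molchan--Golosov kernel.
\end{example}

\appendix
\section{Proof of Theorem~\ref{main} and auxiliary results}
We call an interval $[a,b]\subset(0,\infty)$ \emph{regular} if $r_+(a)=r_+(b)$ and $r_-(a)=r_-(b)$. All but finitely many points of $(0,\infty)$ are interior to a regular interval. Let $[a,b]$ be regular and $y>0$. By Lemma~\ref{basic}(iv), for almost every $s\in(a,b)$ there is a smallest $\beta_y(s)\in[0,1)$ such that
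\begin{equation}\label{beta}
0\le\rho_s(\chi)-2y\|P_s\chi\|^2\le\beta_y(s)\rho_s(\chi)\qquad\text{for all }\chi\in N_b(y).
\end{equation}

The discrete analogue of $\rho_s$ is
\[
\rho^\Delta_s(\xi,\eta):=\Delta^{-1}\ip{(P^\Delta_k-P^\Delta_{k-1})\xi}{\eta}=\psi^\Delta_\xi(s)^\top\psi^\Delta_\eta(s),\qquad k=k(s).
\]
Since $H^\Delta_{k(s)-1}\subset H_s$ and $Y$ is mean-square continuous,
\begin{equation}\label{strong}
P^\Delta_{k(s)-1}\to P_s\quad\text{strongly, for every }s>0.
\end{equation}
Suppose that $f_\chi(j\Delta)=e_y(j\Delta)c$ and $f_{\chi'}(j\Delta)=e_{y'}(j\Delta)c'$ for $j=1,\ldots,k$. By \eqref{shift}, $P^\Delta_{k-1}S_{-\Delta}\chi=e^{y\Delta}P^\Delta_{k-1}\chi$, and likewise for $\chi'$. Since $S_\Delta H^\Delta_{k-1}\subset H^\Delta_k$, the operator $\tilde Q_k:=P^\Delta_k-S_\Delta P^\Delta_{k-1}S_{-\Delta}$ is an orthogonal projection. We obtain a form of the Christoffel--Darboux identity:
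\begin{equation}\label{CD}
\rho^\Delta_s(\chi,\chi')=\frac{e^{(y+y')\Delta}-1}{\Delta}\ip{P^\Delta_{k-1}\chi}{\chi'}+\Delta^{-1}\ip{\tilde Q_k\chi}{\chi'},\qquad k=k(s).
\end{equation}

The main proof uses three facts, which are established afterwards and independently of it. The defect $\beta_y$ is small for suitable large $y$ (Lemma~\ref{growth}). Each space $N_b(y)$ generates the absolutely continuous part (Lemma~\ref{cyclic}). Finally, $\rho^\Delta\to\rho$ in measure (Proposition~\ref{noosc}).

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\xi\in H$ and a regular interval $[a,b]$, and put $V:=V_b$. By Lemma~\ref{cyclic}, for almost every $s\in(a,b)$ there is $c\in V$ with $\rho_s(\xi-c^\top X_b)=0$. Then \eqref{psi} gives
\begin{equation}\label{psic}
\psi_\xi(s)=M(s)^{1/2}c,\qquad|\psi_\xi(s)|^2=\rho_s(\xi).
\end{equation}
Hence $\int_0^\infty\psi_\xi^\top dW$, which is the projection of $\xi$ onto a subspace of $H^\ac$, has the same norm as $\xi^\ac$. The two are therefore equal.

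We show next that $\psi^\Delta_\xi\to\psi_\xi$ in measure on $(a,b)$. By Lemma~\ref{growth} there are $y_n>0$ with $\beta_{y_n}\to0$ almost everywhere. Let $\mathcal E$ be the algebraic span of $\xi$, $N_b(1)$ and all $N_b(y_n)$. By Proposition~\ref{noosc}, every null sequence of values of $\Delta$ has a subsequence along which $\rho^\Delta_s\to\rho_s$ on $\mathcal E\times\mathcal E$ for almost every $s\in(a,b)$. We work along it. Fix such an $s$ at which also $\beta_{y_n}(s)\to0$ and at which the last assertion of Lemma~\ref{cyclic} holds for all vectors of $\mathcal E$ and all $y\in\{1,y_1,y_2,\ldots\}$. Only a null set is excluded. Write $k=k(s)$.

For $c\in\R^d$, Assumption~\ref{ass}(ii) provides a unique $\chi_k(c)\in H^\Delta_k$ with $f_{\chi_k(c)}(j\Delta)=e_1(j\Delta)c$ for $j=1,\ldots,k$. We have $P^\Delta_{k-1}\chi_k(c)=\chi_{k-1}(c)$. With $\kappa:=1-\iota e^{-\Delta}$ we have $\E[\chi_k(c)U_j]=\kappa e^{j\Delta}c$, and so $\E[\chi_k(c)Z_k]=\kappa e^{k\Delta}F_kc$. By \eqref{Lbar},
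\begin{equation}\label{Mk}
\psi^\Delta_{\chi_k(c)}(s)=M_\Delta^{1/2}c,\qquad M_\Delta:=\Delta^{-1}\kappa^2e^{2k\Delta}\,\Omega_k^{-1}.
\end{equation}
The symmetry of the matrix in \eqref{Mk} is the purpose of our standardisation. For $c\in V$ and small $\Delta$ we have $\chi_k(c)=P^\Delta_k(c^\top X_b)$. Denote the blocks of $M_\Delta$ with respect to $V\oplus V^\perp$ by $M_{11},M_{12},M_{22}$. Then $M_{11}$ converges to the restriction of $M(s)$ to $V$, which is positive definite. We claim that, if $V^\perp\neq\{0\}$,
\begin{equation}\label{blocks}
M_{22}^{-1}\to0,\qquad M_{12}M_{22}^{-1/2}\to0.
\end{equation}

Let $c_\Delta\in V^\perp$ be any vectors normalised by $\|\chi_{k-1}(c_\Delta)\|=1$. They are bounded, because $e_1((k-1)\Delta)c_\Delta=\E[\chi_{k-1}(c_\Delta)Y_{(k-1)\Delta}]$. If $(\zeta,c)$ is a weak limit point of $(\chi_{k-1}(c_\Delta),c_\Delta)$, then $\zeta\in N_s(1)$ with coefficient $c$. So $c\in V\cap V^\perp=\{0\}$ and $\zeta=0$. Thus $c_\Delta\to0$, and $\chi_{k-1}(c_\Delta)\to0$ weakly. By \eqref{CD},
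\[
\sigma_\Delta^2:=c_\Delta^\top M_\Delta c_\Delta\ \ge\ 2+\Delta^{-1}\|\tilde Q_k\chi_k(c_\Delta)\|^2 .
\]
Since $c_\Delta\to0$ for every choice of directions, this proves the first part of \eqref{blocks}.

Now let $y=y_n$ and $\chi\in N_b(y)$. By \eqref{beta}--\eqref{CD},
\[
\Delta^{-1}\|\tilde Q_k\chi\|^2\to\rho_s(\chi)-2y\|P_s\chi\|^2\le\beta_y(s)\rho_s(\chi).
\]
Apply \eqref{CD} to the pair $\chi_k(c_\Delta),\chi$. The first term tends to zero by the weak convergence just proved. The Cauchy--Schwarz inequality for the second term gives
\begin{equation}\label{angle}
\limsup\ \sigma_\Delta^{-1}\,|\rho^\Delta_s(\chi_k(c_\Delta),\chi)|\le(\beta_y(s)\rho_s(\chi))^{1/2}.
\end{equation}
Given $c\in V$, choose $\chi\in N_b(y)$ with $\rho_s(c^\top X_b-\chi)=0$. Then $\rho^\Delta_s(c^\top X_b-\chi)\to0$, so \eqref{angle} also holds with $c^\top X_b$ in place of $\chi$. Letting $n\to\infty$ gives $c^\top M_\Delta c_\Delta/\sigma_\Delta\to0$. This is the second part of \eqref{blocks}.

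Block inversion now shows that $M_\Delta^{-1}\to M(s)^{-1}$, and hence $M_\Delta^{-1/2}\to M(s)^{-1/2}$. Let $c\in V$ be as in \eqref{psic}. The norm of $M_\Delta^{1/2}c$ tends to $|M(s)^{1/2}c|$. Each limit point $v$ of $M_\Delta^{1/2}c$ satisfies $M(s)^{-1/2}v=c$, that is, $\Pi_sv=M(s)^{1/2}c$. Comparing norms gives $v=M(s)^{1/2}c$. Finally,
\[
|\psi^\Delta_\xi(s)-M_\Delta^{1/2}c|^2=\rho^\Delta_s(\xi-c^\top X_b)\to0 .
\]
Thus $\psi^\Delta_\xi(s)\to\psi_\xi(s)$. This proves convergence in measure on regular intervals, and hence on all bounded intervals.

Since $\int|\psi^\Delta_\xi|^2\le\|\xi\|^2$, the convergence also holds in $L^1$ on bounded intervals and weakly in $L^2(0,\infty)$. If $\xi\in H^\ac$, then $\|\xi\|^2=\int|\psi_\xi|^2$, so it is strong. This proves (iii). Moreover,
\[
\E[\xi L^\Delta_t]=\int_0^{\lfloor t/\Delta\rfloor\Delta}\psi^\Delta_\xi(s)\,ds\to\int_0^t\psi_\xi(s)\,ds=\E[\xi W_t],
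\]
which is the weak convergence in (i). Eq.~\eqref{error} follows from $\E|L^\Delta_t|^2\to td$ and $\E|W_t|^2=\int_0^tr$. The function $\Pi_s$ is piecewise constant and $\Pi_s\psi_\xi(s)=\psi_\xi(s)$, so the sums in (ii) also converge weakly to $W_t$. Their squared norms tend to $\int_0^tr$, and (ii) follows.
\end{proof}

We turn to the auxiliary results. In Lemmas~\ref{growth}--\ref{cyclic}, $[a,b]$ is a fixed regular interval. For real $y\ne0$ choose a basis of $N_b(y)$ and let $G_y(s)$ be the Gram matrix of its image under $P_s$. With $n=\dim N_b(y)$, put
\[
\Lambda(y):=\log\frac{\det G_y(b)}{\det G_y(a)}-2n\max(y,0)\,(b-a),
\]
where empty determinants equal one. This number does not depend on the basis. It is nonnegative, by Lemma~\ref{basic}(iv) if $y>0$ and trivially if $y<0$.

For each sign we use the following holomorphic frame. Let $n=r_\pm(b)$, let $\chi_1,\ldots,\chi_n$ be an orthonormal basis of $N_b(\pm1)$, and put $\phi_j(z):=T_z\chi_j\in N_b(z)$ for $z\in\C_\pm$. Let $\Xi(z)$ be the $d\times n$ matrix with columns $\E[\phi_j(z)(Y_b-Y_0)]$. Its $j$th column is $e^{zb}-1$ times the coefficient of $\phi_j(z)$. For real $y\in\C_\pm$ the vectors $\phi_j(y)$ form a basis of $N_b(y)$, and so $\Xi(y)$ has rank $n$.

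The first lemma takes the place of the Krein--de Branges formula for the exponential type in the scalar theory (see \citealp{DM}).

\begin{lem}\label{growth}
We have $\liminf\Lambda(y)/|y|=0$, both as $y\to\infty$ and as $y\to-\infty$. Consequently there are $y_n\to\infty$ with $\beta_{y_n}\to0$ almost everywhere on $(a,b)$.
\end{lem}

\begin{proof}
Fix a sign. We may assume $n\ge1$. We use the basis $\phi_j(y)$, with $\pm y\ge1$. By Lemma~\ref{basic}(ii), the singular values of $T_y$ on $N_b(\pm1)$ lie in $[1/|y|,1]$. Hence
\begin{equation}\label{Gb}
|y|^{-2n}\le\det G_y(b)\le1 .
\end{equation}
Let $\delta(y)$ be the largest modulus of an $n\times n$ minor of $\Xi(y)$. We claim that
\begin{equation}\label{minor}
\limsup_{y\to\pm\infty}|y|^{-1}\log\delta(y)\ge0 .
\end{equation}
Suppose instead that $\delta(y)=O(e^{-\varepsilon|y|})$ for some $\varepsilon>0$. For $\eta_1,\ldots,\eta_n\in H_b$ put $F(z):=\det(\ip{\phi_j(z)}{\eta_l})_{j,l}$. On the half-plane $\pm\Re z\ge1$ we have $\|\phi_j(z)\|\le3|z|$, and so $|F(z)|\le(3|z|)^n\prod_l\|\eta_l\|$.

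Assume first that each $\eta_l$ is a finite linear combination of components of $Y_s$, $s\in[0,b]$. Since $|e_y(s)/(e^{yb}-1)|\le2/(1-e^{-b})$, multilinearity gives $F(y)=O(e^{-\varepsilon|y|})$. The function $e^{\varepsilon(\pm z-1)}z^{-n}F(z)$ is then of exponential type in the half-plane, and it is bounded on the boundary line and on the real ray. We apply the Phragm\'en--Lindel\"of principle to the two quadrants and then to the half-plane. It shows that this function is bounded by its supremum on the boundary line. Thus
\[
|F(y)|\le(3|y|)^ne^{-\varepsilon(|y|-1)}\prod_l\|\eta_l\| .
\]
By density this holds for all $\eta_l\in H_b$. The choice $\eta_l=\phi_l(y)$ contradicts \eqref{Gb} for large $|y|$, and \eqref{minor} is proved.

The matrix with columns $\E[(P_a\phi_j(y))(Y_a-Y_0)]$ equals $\Xi(y)(e^{ya}-1)/(e^{yb}-1)$. Its $n\times n$ minors are bounded by a constant times $(\det G_y(a))^{1/2}$. The scalar factor is asymptotic to $e^{-\max(y,0)(b-a)}$. Together with \eqref{Gb} this gives $\Lambda(y)\le-2\log\delta(y)+O(1)$, and the first assertion follows from \eqref{minor}.

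For $y>0$, all eigenvalues of $G_y^{-1}G_y'$ are at least $2y$ by \eqref{beta}, and the largest is $2y/(1-\beta_y)$. Hence $(\log\det G_y)'\ge2y(n+\beta_y)$ almost everywhere. Since $\log\det G_y$ is nondecreasing, $\int_a^b\beta_y\le\Lambda(y)/(2y)$. This gives the second assertion.
\end{proof}

The next proof uses a device known from the moment problem and weighted approximation (see \citealp{Koosis}). If $F$ is entire and $|F|\le e^\varphi$ almost everywhere, with $\varphi$ locally integrable for area measure, then subharmonicity gives
\begin{equation}\label{SH}
\log|F(z)|\le\frac1\pi\int_{|w-z|<1}\varphi\qquad\text{for every }z\in\C .
\end{equation}
We combine it with the following observation.
\begin{equation}\label{logint}
\begin{gathered}
\text{If a minor }D\text{ of }\Xi\text{ does not vanish identically,}\\
\text{then }\log|D|\text{ is integrable over bounded subsets of }\C_\pm.
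\end{gathered}
\end{equation}
Indeed, by polarisation, $\ip{R_z\xi}{\eta}$ is a linear combination of holomorphic functions whose real parts have constant sign on $\C_\pm$. Hence the entries of $\Xi$, and with them $D$, are quotients of bounded holomorphic functions. For a nonzero bounded holomorphic function on the disc, the logarithm of the modulus is area-integrable. A M\"obius map transfers this to bounded subsets of $\C_\pm$.

\begin{lem}\label{compact}
Put $Q_0:=P_b-P_a$. Then $R_yQ_0$ is compact for every real $y\ne0$.
\end{lem}

\begin{proof}
Let $\mathcal Q$ be the complexified range of $Q_0$. For $\zeta\in\mathcal Q$ and $z\in\C$ put
\[
h_{\zeta,z}(s):=\int_0^se^{z(s-u)}f_\zeta(u)\,du,\qquad 0\le s\le b.
\]
This function vanishes on $[0,a]$. We first show that for every $z\in\C$ there is a bounded operator $J_z$ on $\mathcal Q$ with $f_{J_z\zeta}=h_{\zeta,z}$ on $[0,b]$.

Fix a sign and choose $n$ rows of $\Xi$ whose minor $D$ does not vanish identically, with $D=1$ if $n=0$. Where $D(z)\ne0$, let $u(z)\in\C^n$ solve these $n$ rows of the system
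\begin{equation}\label{system}
\Xi(z)u(z)=(e^{zb}-1)\hat f_\zeta(z).
\end{equation}
For real $z$, the vector $\hat f_\zeta(z)$ is a coefficient of $N_a(z)$ by Lemma~\ref{basic}(i). By regularity it is a coefficient of $N_b(z)$, so all rows of \eqref{system} hold. By the identity theorem they hold at every $z\in\C_\pm$ with $D(z)\neq0$. For such $z$, Eq.~\eqref{res} shows that
\begin{equation}\label{J}
J_z\zeta:=\sum_{j=1}^nu_j(z)\phi_j(z)-P_bR_z\zeta
\end{equation}
has the required property. By Cramer's rule there is an integer $m$ such that $\|J_z\|\le C|\Re z|^{-m}|D(z)|^{-1}$ on each bounded set, with $C$ depending on the set. By \eqref{logint}, we have $\|J_z\|\le e^{\varphi(z)}$ almost everywhere for a locally integrable $\varphi$ on $\C$.

Let $\eta=\sum_lv_l^\top Y_{s_l}$ be a finite sum with $s_l\in[0,b]$. The function $F(z):=\sum_lv_l^\top h_{\zeta,z}(s_l)$ is entire and equals $\ip{J_z\zeta}{\eta}$ almost everywhere. By \eqref{SH}, $|F(z)|\le C(z)\|\zeta\|\|\eta\|$ for every $z\in\C$, where $C(z)$ depends on neither $\zeta$ nor $\eta$. The Riesz representation theorem now yields $J_z$ for all $z$.

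The definition of $h_{\zeta,z}$ gives $J_z-J_1=(z-1)J_zJ_1=(z-1)J_1J_z$. So $\Id-(z-1)J_1$ has the inverse $\Id+(z-1)J_z$ for every $z$, and $J_1$ has no nonzero spectrum. By \eqref{J}, the operator $J_1+Q_0R_1Q_0$ has finite rank on $\mathcal Q$.

By Lemma~\ref{basic}(i), $P_aR_1Q_0$ and $P_bR_{-1}(\Id-P_b)$ have finite rank. The second operator is the adjoint of $-(\Id-P_b)R_1P_b$. Hence $(\Id-Q_0)R_1Q_0$ has finite rank. The Cayley transform $\Id-2R_1$ is unitary, so its compression $T$ to $\mathcal Q$ satisfies $T^*T=\Id$ up to finite rank. Also $T=\Id+2J_1$ up to finite rank. We may assume that $\dim\mathcal Q=\infty$. The image of $T$ in the Calkin algebra is then an isometry with spectrum $\{1\}$. It is invertible, hence unitary, and hence equal to the identity. Thus $Q_0R_1Q_0$ is compact, and so is $R_1Q_0$. The resolvent identity extends this to all $y$.
\end{proof}

\begin{lem}\label{cyclic}
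Let $y>0$ and $\xi\in H$. For every $\varepsilon>0$ there are a finite partition of $[a,b)$ into intervals $I_l$ and vectors $\chi_l\in N_b(y)$ with
\begin{equation}\label{approx}
\sum_l\int_{I_l}\rho_s(\xi-\chi_l)\,ds\le\varepsilon^2 .
\end{equation}
For almost every $s\in(a,b)$ there is $\chi\in N_b(y)$ with $\rho_s(\xi-\chi)=0$.
\end{lem}

\begin{proof}
The minimum of $\rho_s(\xi-\chi)$ over $\chi\in N_b(y)$ is attained, and \eqref{approx} bounds its integral. So the last assertion follows from the first. The sum in \eqref{approx} equals $\|Q_0\xi^\ac-\sum_lQ(I_l)\chi_l^\ac\|^2$. It therefore suffices to prove the following: if $\zeta\in Q_0H^\ac$ and $\zeta_I:=Q(I)\zeta$ is orthogonal to $N_b(y)$ for all $I=[u,v)\subset[a,b)$, then $\zeta=0$.

Put $\eta_I:=R_{-y}\zeta_I$ and $\nu_I:=P_u\eta_I$. Since $\zeta_I\perp H_u$, Lemma~\ref{basic}(i) gives $\nu_I\in N_u(-y)$. Further, $\zeta_I\in H_v$ is orthogonal to $P_vN_b(y)=N_v(y)$. For $\zeta'\perp H_v$ the same lemma gives $\ip{\eta_I}{\zeta'}=-\ip{\zeta_I}{P_vR_y\zeta'}=0$. Hence $\eta_I\in H_v$, that is,
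\begin{equation}\label{split}
\eta_I=\nu_I+Q(I)\eta_I .
\end{equation}
Unit vectors in $Q(I)H^\ac$ tend weakly to zero as $|I|\to0$. By Lemma~\ref{compact}, for each partition of $[a,b)$ we thus have $\|\eta_I\|\le\gamma\|\zeta_I\|$ for all its intervals, where $\gamma\to0$ with the mesh. Fix $x\ge y$ and consider partitions with $\gamma\le1/x$.

Let $\chi\in N_b(-x)$. By Lemma~\ref{basic}(ii), $P_b(\chi-(x+y)R_y\chi)$ lies in $N_b(y)$, and so it is orthogonal to $\zeta_I$. This means that $\ip{\eta_I}{\chi}=-\ip{\zeta_I}{\chi}/(x+y)$. With \eqref{split} we obtain
\begin{equation}\label{upper}
|\ip{\nu_I}{\chi}|\le\frac2x\,\|\zeta_I\|\,\|Q(I)\chi\| .
\end{equation}
By regularity we can choose $\chi$ with $P_u\chi=T_{-x}\nu_I$, where $T_{-x}$ is the map from $N_u(-y)$ to $N_u(-x)$. Lemma~\ref{basic}(ii) then gives $\ip{\nu_I}{\chi}\ge\sqrt{y/x}\,\|\nu_I\|\|P_u\chi\|$. Put
\[
\lambda_I:=\frac{\det G_{-x}(v)}{\det G_{-x}(u)}-1 .
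\]
Since $G_{-x}(v)\ge G_{-x}(u)$, we have $\|Q(I)\chi\|^2\le\lambda_I\|P_u\chi\|^2$. Hence \eqref{upper} yields
\[
\|\nu_I\|\le2\,(xy)^{-1/2}\lambda_I^{1/2}\,\|\zeta_I\| .
\]

Summing over the partition gives $\sum_I\log(1+\lambda_I)=\Lambda(-x)$. At most $\Lambda(-x)/\log2$ intervals have $\lambda_I>1$, and for these we use $\|\nu_I\|\le\gamma\|\zeta\|$. The remaining $\lambda_I$ have sum at most $2\Lambda(-x)$. The vectors $Q(I)\eta_I$ are orthogonal, so their sum has norm at most $\gamma\|\zeta\|$. We sum \eqref{split} over $I$, apply the Cauchy--Schwarz inequality and let the mesh tend to zero. The result is
\[
\|R_{-y}\zeta\|^2\le\frac{8\Lambda(-x)}{xy}\,\|\zeta\|^2 .
\]
Since $x\ge y$ was arbitrary, Lemma~\ref{growth} gives $R_{-y}\zeta=0$, and so $\zeta=0$.
\end{proof}

\begin{prop}\label{noosc}
For all $\xi,\eta\in H$ we have $\rho^\Delta_s(\xi,\eta)\to\rho_s(\xi,\eta)$ in measure on bounded intervals.
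\end{prop}

\begin{proof}
By polarisation it suffices to treat the seminorms $q^\Delta_s(\xi):=\rho^\Delta_s(\xi)^{1/2}$ and $q_s(\xi):=\rho_s(\xi)^{1/2}$.

We begin with an upper bound. By \eqref{strong} and $H^\Delta_{k(v)}\subset H_{v+\Delta}$,
\[
\limsup_{\Delta\downarrow0}\int_u^v\rho^\Delta_s(\xi)\,ds\le m_\xi([u,v]),\qquad 0\le u<v<\infty .
\]
Divide a bounded interval $I$ into closed intervals $I_l$ of equal length. Then
\[
\limsup_{\Delta\downarrow0}\int_Iq^\Delta_s(\xi^\sing)\,ds\le\sum_l\big(|I_l|\,m_{\xi^\sing}(I_l)\big)^{1/2}.
\]
The right-hand side tends to zero with the mesh, because all but an arbitrarily small part of the measure on $\bar I$ is carried by a compact null set. Hence $q^\Delta(\xi^\sing)\to0$ in $L^1(I)$. Applying the Cauchy--Schwarz inequality to $\xi^\ac$, we get
\begin{equation}\label{qupper}
\limsup_{\Delta\downarrow0}\int_Iq^\Delta_s(\xi)\,ds\le\Big(|I|\int_I\rho_s(\xi)\,ds\Big)^{1/2},\qquad\xi\in H .
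\end{equation}

For the lower bound let $[a,b]$ be regular, $y>0$ and $\chi\in N_b(y)$. By \eqref{beta}--\eqref{CD}, for almost every $s\in(a,b)$,
\[
\liminf_{\Delta\downarrow0}\rho^\Delta_s(\chi)\ge2y\|P_s\chi\|^2\ge(1-\beta_y(s))\rho_s(\chi).
\]
Thus $\limsup(q_s(\chi)-q^\Delta_s(\chi))^+\le\beta_y(s)q_s(\chi)$. Apply this to the vectors $\chi_l$ of \eqref{approx} on the intervals $I_l$. The reverse Fatou lemma, the triangle inequality and \eqref{qupper} for $\xi-\chi_l$ give
\[
\limsup_{\Delta\downarrow0}\int_a^b(q_s(\xi)-q^\Delta_s(\xi))^+\,ds\le\int_a^b\beta_y(s)q_s(\xi)\,ds+3\varepsilon\sqrt{b-a}.
\]
Let $\varepsilon\to0$, and then let $y$ run through the sequence of Lemma~\ref{growth}. It follows that $(q(\xi)-q^\Delta(\xi))^+\to0$ in measure on bounded intervals.

For $\xi\in H^\ac$ we have $\int_0^\infty q^\Delta(\xi)^2\le\|\xi\|^2=\int_0^\infty q(\xi)^2$. By dominated convergence,
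\[
\int_0^\infty(q^\Delta(\xi)-q(\xi))^2\le2\int_0^\infty q(\xi)\,(q(\xi)-q^\Delta(\xi))^+\to0 .
\]
The general case follows from $q(\xi)=q(\xi^\ac)$ and $|q^\Delta(\xi)-q^\Delta(\xi^\ac)|\le q^\Delta(\xi^\sing)$.
\end{proof}

The last lemma was used in Section~\ref{sec:alg}. It belongs to Krein's scalar theory, and we include its short proof.

\begin{lem}\label{zero}
If $d=1$ and $0<b<T_*$, then $K(b)<\infty$.
\end{lem}

\begin{proof}
The proof of Corollary~\ref{scalar} showed that $r_\pm(b)=1$. So $\Xi$ is scalar and does not vanish identically in either half-plane. For $\eta=\sum_lv_lY_{s_l}$ with $s_l\in[0,b]$, the function $F(z):=z^{-\iota}\sum_lv_le_z(s_l)$ is entire, and $F(0)=\sum_lv_ls_l^\iota$. Almost everywhere,
\[
F(z)=\frac{e^{zb}-1}{z^\iota\,\Xi(z)}\,\ip{\phi_1(z)}{\eta}.
\]
By \eqref{SH} and \eqref{logint}, we have $|F(0)|\le C\|\eta\|$ with $C$ independent of $\eta$.
\end{proof}

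\end{document}
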